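# FINITELY SUPPORTED MEASURE SOLUTIONS OF RANDOM SYSTEMS OF INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and a Gaussian identity

Let $X$ be a compact metric space, $P(X)$ the set of probability measures on $X$ with the weak* topology, and $\mathbf F=\{f_i\}_{i\in I}$ a nonempty family in $C(X)$ with a common upper bound. The least $r$ for which the system $\int f_i\,d\mu\le r$, $i\in I$, has a solution in $P(X)$ is the minimum of

$$\Phi(\mu)=\sup_{i\in I}\int_X f_i\,d\mu. \tag{1.1}$$

Liu [12, Theorem 3] deduced from the Mazur–Orlicz theorem that, for any family of continuous functions on a compact Hausdorff space,

$$\min_{\mu\in P(X)}\Phi(\mu)=\sup\Big\{\min_X g: g\in\operatorname{conv}\mathbf F\Big\}. \tag{1.2}$$

By the same method he solved systems in two unknown measures and obtained Lagrange multipliers in the form of measures. We ask whether general measures are really needed here, or whether the optimal solutions are finite combinations of point masses, as in finite linear programming.

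If $\mathbf F$ spans a finite-dimensional space, Carathéodory's theorem gives a finitely supported minimizer. This is the basis of the theory of polynomial and separable games [5], [16]. For certain analytic kernels on the square, finiteness follows by counting zeros [9]. In general it fails, even for rational kernels [6], [9]. Sampling gives approximate solutions with small support [11], but their size grows as the error tends to zero. In the convergence theory of particle methods for continuous games, finite support is taken as a hypothesis [18]. Supports in random finite games are studied in [3].

We show that finite support holds almost surely in two general situations. Throughout, $\#\mu$ denotes the cardinality of the support of $\mu$.

**Fixed kernel** (Section 2). Add to every $f_i$ the same continuous Gaussian function, nondegenerate modulo constants and with arbitrary mean. Suppose that, up to constants, the $f_i$ lie in its Cameron–Martin space and form there a set of finite Gaussian width $w$. Then the minimizer is almost surely unique, and

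$$\mathbb E\,\#\mu\le 1+w.$$

Thus Gaussian width takes the place of dimension in Carathéodory's theorem. Consequently, for every $C^\infty$ kernel $K$, in any number of variables, the game $K(x,y)+a(x)+b(y)$ has unique and finitely supported optimal strategies for almost every $(a,b)$, in the sense of prevalence. We also show that the bound is sharp and that finite support is *not* prevalent in the space of all $C^\infty$ kernels.

**Random kernel** (Section 3). Let $C$ and $D$ be covariances of continuous Gaussian functions, both nondegenerate modulo constants. The game given by a centred Gaussian kernel with covariance $(1+C(x,x'))(1+D(y,y'))$ almost surely has unique and finitely supported optimal strategies. No smoothness is assumed.

Section 4 applies the first result to Liu's Lagrangian duality. All these statements concern almost all data. They do not decide the question for one prescribed problem.

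The closest earlier work known to us concerns the case in which $\Phi$ is half the squared norm associated with the noise. The minimizer is then a Gaussian maximum likelihood estimate over a convex set. Tsirelson [17] studied it in infinite dimension by means of intrinsic volumes. In finite dimension, the expected dimension of the face containing it is given by Stein's formula, as in Meyer and Woodroofe [14]. We claim nothing new for this quadratic case. Our first tool extends the underlying Steiner decomposition to polyhedral functions, and so to linear programs.

For a face $F$ of a polytope, $N_F$ denotes the outer normal cone. We write $\varphi_\alpha$ for the centred Gaussian density with covariance $\alpha$ times the identity.

**LEMMA 1.** *Let $S$ be a simplex with nonempty interior in a Euclidean space $E$. Let $z,g_1,\dots,g_n\in E$, and let $\zeta$ be a standard Gaussian vector in $E$. For Lebesgue almost every $c\in\mathbb R^n$ the following holds. The function*

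$$p\mapsto\max_j(\langle g_j,p\rangle+c_j)-\langle z+\zeta,p\rangle$$

*almost surely has a unique minimizer on $S$. If $D$ is the dimension of the smallest face containing it, there is a random vector $g\in\operatorname{conv}\{g_j\}$ such that*

$$\mathbb E\Big[(1+\tau)^D\exp\big(-\tau\langle g,\zeta\rangle-\tfrac12\tau^2|g|^2\big)\Big]=1,\qquad \tau>-1. \tag{1.3}$$

*In particular, with $w=\mathbb E\max_j\langle g_j,\zeta\rangle$ and $R=\max_j|g_j|$,*

$$\mathbb E D\le w,\qquad \mathbb E(1+\tau)^{D/2}\le\exp\big(\tfrac12\tau w+\tfrac12\tau^2R^2\big)\quad(\tau>0). \tag{1.4}$$

PROOF. Put $\Psi(p)=\max_j(\langle g_j,p\rangle+c_j)$. For $p\in S$, let $F(p)$ be the smallest face containing $p$, and $J(p)$ the set of indices attaining the maximum.

Suppose that $F=F(p)$ and $J=J(p)$ satisfy $|J|>\dim F+1$. Then $(c_j)_{j\in J}$ lies in the image of $\operatorname{aff}F\times\mathbb R$ under $(p,v)\mapsto(v-\langle g_j,p\rangle)_{j\in J}$. This image is a proper affine subspace of $\mathbb R^J$. Hence, for almost every $c$,

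$$|J(p)|\le\dim F(p)+1\qquad\text{for all }p\in S. \tag{1.5}$$

Fix such a $c$. For $t>0$, and for each of the finitely many pairs $(F,J)$ of the form $(F(p),J(p))$, define the cell

$$C_t(F,J)=t\operatorname{conv}\{g_j:j\in J\}+N_F.$$

By the sum rule for subdifferentials, $p$ minimizes $t\Psi-\langle u,\cdot\rangle$ on $S$ if and only if $u\in C_t(F(p),J(p))$. Thus, for each $t$, the cells cover $E$. The convex function $u\mapsto\max_S(\langle u,\cdot\rangle-t\Psi)$ is differentiable almost everywhere, so the minimizer is unique for almost every $u$. Cells belonging to different pairs therefore meet in null sets.

Let $L_J$ be the direction space of $\operatorname{aff}\{g_j:j\in J\}$. By (1.5), $\dim L_J\le\dim F$, whereas $\dim N_F=\dim E-\dim F$. So $C_t(F,J)$ has positive measure exactly when $E=L_J\oplus\operatorname{span}N_F$, a condition that does not depend on $t$. In that case every $u\in C_1(F,J)$ has a unique decomposition $u=g(u)+n(u)$, with $g(u)\in\operatorname{conv}\{g_j:j\in J\}$ and $n(u)\in N_F$. The map $u\mapsto u+\tau g(u)$ is an affine bijection of $C_1(F,J)$ onto $C_{1+\tau}(F,J)$, with determinant $(1+\tau)^{\dim F}$.

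Summing over the cells of positive measure gives

$$1=\sum\int_{C_{1+\tau}(F,J)}\varphi_1(u-z)\,du=\sum\int_{C_1(F,J)}(1+\tau)^{\dim F}\varphi_1(u-z+\tau g(u))\,du.$$

This is (1.3), with $g=g(z+\zeta)$.

Since $D$ and $g$ are bounded, we may differentiate (1.3) at $\tau=0$. We obtain $\mathbb ED=\mathbb E\langle g,\zeta\rangle\le w$.

Finally, let $W=\max_j\langle g_j,\zeta\rangle$ and $\tau>0$. By (1.3), $\mathbb E[(1+\tau)^De^{-\tau W}]\le e^{\tau^2R^2/2}$. As $W$ is an $R$-Lipschitz function of $\zeta$, Gaussian concentration [2, Theorem 5.5] gives $\mathbb Ee^{\tau W}\le e^{\tau w+\tau^2R^2/2}$. The Cauchy–Schwarz inequality completes the proof of (1.4). ∎

## 2. The main theorem (fixed kernel) with applications

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. We call a sequence $(e_k)$ in $C(X)$ a *Gaussian system* if

1. $\sum_k\xi_ke_k$ converges uniformly, almost surely;
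2. the $e_k$ and the constants span a dense subspace of $C(X)$.

A *Gaussian function* with this system is $a=a_0+\sum_k\xi_ke_k$, where $a_0\in C(X)$ is arbitrary. Every Gaussian measure on $C(X)$ has an expansion satisfying condition 1 [1, Chapter 3]. Condition 2 is what we mean by nondegeneracy modulo constants.

Since $\mathbb E\|a\|_\infty^2<\infty$, the map $e(x)=(e_k(x))_k$ is continuous from $X$ into $\ell^2$. By condition 2, the points $e(x)$, $x\in X$, are affinely independent.

The *width* of a set $H\subset\ell^2$ is

$$w(H)=\sup\Big\{\mathbb E\max_{h\in H_0}\sum_kh_k\xi_k:\ H_0\subset H\text{ finite}\Big\}.$$

It is unchanged on passing to $-H$ or to the convex hull. Finite width implies boundedness, because $w(\{h,h'\})=|h-h'|/\sqrt{2\pi}$. We say that $\{f_i\}$ *has width at most $w$* if

$$f_i(x)=c_i+\langle h_i,e(x)\rangle,\qquad c_i\in\mathbb R,\quad h_i\in\ell^2,\quad w(\{h_i\})\le w. \tag{2.1}$$

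We shall repeatedly use the inequality

$$\#\mu\le\liminf_n\#\mu_n\qquad\text{whenever }\mu_n\to\mu. \tag{2.2}$$

It holds because disjoint open sets of positive $\mu$-measure eventually all have positive $\mu_n$-measure.

**LEMMA 2.** *If $\Phi$ is continuous on $P(X)$ and $a$ is a Gaussian function, then $\Phi(\mu)+\int a\,d\mu$ almost surely has exactly one minimizer.*

PROOF. The function $V(u)=\min_\mu(\Phi(\mu)+\int u\,d\mu)$ is concave on $C(X)$. Fix $k$ and condition on all $\xi_l$ with $l\ne k$. A concave function on a line has only countably many points of nondifferentiability. Hence $\theta\mapsto V(a+\theta e_k)$ is almost surely differentiable at $0$.

Every minimizer $\mu$ satisfies $V(a+\theta e_k)\le V(a)+\theta\int e_k\,d\mu$ for all $\theta$, so $\int e_k\,d\mu$ equals this derivative. All minimizers thus agree on every $e_k$ and on the constants, and therefore coincide. ∎

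**THEOREM 1.** *Let $a$ be a Gaussian function on $X$. Let $\{f_i\}$ have a common upper bound and width at most $w<\infty$ relative to the system of $a$. Then, almost surely,*

$$\mu\mapsto\sup_{i\in I}\int_X(f_i+a)\,d\mu$$

*has a unique minimizer $\mu$ on $P(X)$, and this minimizer has finite support. Moreover,*

$$\mathbb E\,\#\mu\le1+w, \tag{2.3}$$

*and, with $R=\sup_i|h_i|$,*

$$\mathbb E(1+\tau)^{(\#\mu-1)/2}\le\exp\big(\tfrac12\tau w+\tfrac12\tau^2R^2\big),\qquad\tau>0. \tag{2.4}$$

PROOF. The function $\Phi$ of (1.1) is a finite $R$-Lipschitz function of $\int e\,d\mu\in\ell^2$. It is therefore continuous on $P(X)$, and Lemma 2 gives uniqueness. By compactness of $P(X)$, there are finite sets $I_n\subset I$ such that the maxima over $I_n$ converge uniformly to $\Phi$. Choose increasing finite sets $X_n\subset X$ with dense union, and a point $x_0$ common to all of them.

Let $E_n$ be the span of the vectors $e(x)-e(x_0)$, $x\in X_n$. Let $S_n$ be their convex hull, and $\pi_n$ the orthogonal projection onto $E_n$. By affine independence, $S_n$ is a simplex with nonempty interior in $E_n$. The map $\mu\mapsto p=\int e\,d\mu-e(x_0)$ identifies $P(X_n)$ with $S_n$, and $\#\mu-1$ is the dimension of the smallest face containing $p$. In these coordinates,

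$$\int f_i\,d\mu=f_i(x_0)+\langle\pi_nh_i,p\rangle,\qquad \int a\,d\mu=a(x_0)-\langle z_n+\zeta_n,p\rangle.$$

Here $z_n\in E_n$ is determined by $a_0$, and $\zeta_n$ is standard Gaussian in $E_n$. The vectors $\pi_nh_i$ have norm at most $R$. By Jensen's inequality for conditional expectations, their width is at most $w$.

Change each constant $f_i(x_0)$, $i\in I_n$, by at most $1/n$, so that Lemma 1 applies. Let $\mu_n\in P(X_n)$ be the minimizer of the resulting finite problem. By (1.4), $\mu_n$ satisfies (2.3) and (2.4).

The objective functions converge uniformly, and the sets $P(X_n)$ increase to a dense subset of $P(X)$. Hence every cluster point of $(\mu_n)$ minimizes $\Phi(\mu)+\int a\,d\mu$. By uniqueness, $\mu_n\to\mu$ almost surely. Now (2.2) and Fatou's lemma give (2.3) and (2.4). ∎

The bounds depend neither on $a_0$, nor on the constants $c_i$, nor on the number of inequalities. This uniformity allows us to eliminate one unknown at a time, and we first use it for the two-measure system of [12].

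**THEOREM 2.** *Let $a$ and $b$ be independent Gaussian functions on compact metric spaces $X$ and $Y$. Let $\{f_i\}\subset C(X)$ and $\{g_i\}\subset C(Y)$ be uniformly bounded families of finite widths at most $w_1$ and $w_2$, and let $\gamma>0$. Almost surely there is a unique pair $(\mu,\nu)\in P(X)\times P(Y)$ minimizing*

$$\sup_{i\in I}\Big[\int_X(f_i+a)\,d\mu-\gamma\int_Y(g_i+b)\,d\nu\Big].$$

*It satisfies $\mathbb E\,\#\mu\le1+w_1$ and $\mathbb E\,\#\nu\le1+w_2$. In particular, this pair solves the system $\int(f_i+a)\,d\mu\le\gamma\int(g_i+b)\,d\nu$, $i\in I$, whenever that system is solvable.*

PROOF. For a finitely supported probability $\lambda$ on $I$, let $f_\lambda$ and $g_\lambda$ be the corresponding convex combinations. By (1.2), the minimum over $\nu$ equals

$$\sup_\lambda\int_X\Big(f_\lambda-\gamma\max_Y(g_\lambda+b)+a\Big)\,d\mu.$$

Conditionally on $b$, Theorem 1 applies with width at most $w_1$. For $\nu$, divide by $\gamma$ and eliminate $\mu$ in the same way. ∎

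We turn to smooth data. For a compact subset $X$ of a torus $\mathbb T^d$ and $r\in\{0,1,\dots,\infty\}$, let $C^r(X)$ be the space of restrictions of functions in $C^r(\mathbb T^d)$, with the quotient topology. This covers cubes and compact smooth manifolds. A Borel subset of a separable Fréchet space is *prevalent* if some Borel probability measure gives measure one to each of its translates [7]. In a game with kernel $K(x,y)$, the player choosing $x$ minimizes.

**THEOREM 3.** *Let $X\subset\mathbb T^d$ and $Y\subset\mathbb T^{d'}$ be compact, and let $r\in\{0,1,\dots,\infty\}$.*

(A) *Suppose that $\{f_i\}$ has a common upper bound and, up to additive constants, consists of restrictions of a bounded subset of $C^\infty(\mathbb T^d)$. Then, for a prevalent set of $a\in C^r(X)$, the function $\Phi(\mu)+\int a\,d\mu$ has a unique minimizer, and it has finite support.*

(B) *Let $K\in C^\infty(X\times Y)$. Then, for a prevalent set of $(a,b)\in C^r(X)\times C^r(Y)$, both players have unique and finitely supported optimal strategies in the game $K(x,y)+a(x)+b(y)$.*

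PROOF. The sets in question are Borel. Indeed, the set of solutions depends upper semicontinuously on the data. Uniqueness therefore holds on a $G_\delta$ set, on which the solution is continuous, and $\#$ is lower semicontinuous by (2.2).

(A) Let $(\psi_k)$ be the real trigonometric system, ordered by frequency. Let $M_k$ be the supremum of the absolute values of the $k$-th coefficients over the given bounded set. The sequence $M_k$ decreases faster than any power of $k$, and so does $\sigma_k=\sqrt{M_k}+e^{-k}$. The restrictions of $e_k=\sigma_k\psi_k$ form a Gaussian system, and $\sum\xi_ke_k$ converges almost surely in $C^\infty$.

In (2.1) we can take the $k$-th coordinate of $h_i$ to have absolute value at most $\sqrt{M_k}$. Thus the width is at most $\sum\sqrt{M_k}<\infty$. Theorem 1 holds for every mean $a_0$, which proves prevalence.

(B) Apply this construction to the sections $K(\cdot,y)$. For each $b$, the family $\{K(\cdot,y)+b(y)\}_{y\in Y}$ has the same finite width, since $b(y)$ only changes the constants. Do likewise for the sections $-K(x,\cdot)$. By Theorem 1 and Fubini's theorem, the product of the two Gaussian measures gives measure one to every translate of the required set. ∎

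REMARKS. (i) Part (A) covers nonlinear convex problems. For example, let $W(x,z)$ be a smooth positive transition density from a torus to a compact manifold, and put $W_\nu=\int W(x,\cdot)\,d\nu(x)$. The negative of the mutual information has the form (1.1), with

$$f_\nu(x)=-\int W(x,z)\log\frac{W(x,z)}{W_\nu(z)}\,dz,\qquad\nu\in P(X).$$

These functions are bounded in $C^\infty$. So, for a prevalent cost function, the input maximizing information minus expected cost is unique and finitely supported.

(ii) The bound (2.3) is sharp to within $1/2$ for arbitrarily large $w$. Take $X=\{1,\dots,m\}$, let $e_k$ be the indicator of $k$, and let $a_0=0$. Take $f_\nu=\nu-\frac12|\nu|^2$, where $\nu\in P(X)\subset\mathbb R^m$. Then $w=\mathbb E\max_{k\le m}\xi_k$, and $\mu$ is the projection of $-\xi$ onto $P(X)$. This projection has divergence $\#\mu-1$ almost everywhere. Comparison with a vertex gives $\langle\mu,-\xi\rangle\ge\max_k(-\xi_k)-\frac12$. Gaussian integration by parts now yields $\mathbb E\,\#\mu\ge w+\frac12$.

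Theorem 1 asks the family to be smoother than the noise. In the following scale of examples, it finds the exact threshold.

**PROPOSITION 1.** *Let $0<t<2$ and $s>0$. On the circle put*

$$k(x)=-|e^{ix}-1|^t,\qquad a(x)=\sum_{n\ge1}n^{-s-1/2}(\xi_n\cos nx+\xi_n'\sin nx),$$

*with independent standard normal coefficients. Let $\mu$ minimize $\frac12\iint k(x-y)\,d\mu\,d\mu+\int a\,d\mu$. If $s<t$, the support of $\mu$ is almost surely finite. If $s>t$, it almost surely has no isolated point.*

PROOF. We have $k=k_0+\sum_{n\ge1}k_n\cos nx$, with $0<k_n=O(n^{-1-t})$. Consequently the quadratic term $\Phi(\mu)$ equals $\sup_\nu\int(k*\nu-\Phi(\nu))\,d\mu$. The width of this family is at most

$$\mathbb E\sup_y\Big|\sum_nk_nn^{s+1/2}(\xi_n\cos ny+\xi'_n\sin ny)\Big|.$$

For $s<t$ this is finite, since a Gaussian Fourier series with coefficients $O(n^{-1/2-\varepsilon})$ converges uniformly almost surely [8]. So Theorem 1 applies.

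For $s>t$, choose $t<\alpha<\min(s,2)$. Almost surely the second differences of $a$ with step $h$ are uniformly $O(|h|^\alpha)$ [8]. By optimality, the support of $\mu$ consists of minimum points of $k*\mu+a$. At an isolated point of the support, with mass $m>0$, the second difference of this function is

$$-2m|e^{ih}-1|^t+O(|h|^\alpha).$$

This is negative for small $h\ne0$, which is impossible at a minimum. ∎

The measure used in Theorem 3 depends on $K$. This cannot be avoided.

**PROPOSITION 2.** *For every compact set $\mathcal Q\subset C^\infty(\mathbb T^2)$ there is $K_0\in C^\infty(\mathbb T^2)$ such that every game in $K_0+\mathcal Q$ has unique optimal strategies, both of full support. Hence the kernels admitting a finitely supported optimal strategy do not form a prevalent set.*

PROOF. Use normalized Lebesgue measure, and let $Q_n(y)=\int Q(x,y)e^{-inx}\,dx$. Let $M_n=M_{-n}$ be the supremum, over $Q\in\mathcal Q$, of the uniform norms of $Q_n$ and of the analogous coefficient in the other variable. This sequence is rapidly decreasing. Put

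$$k_n=8n^2M_n+e^{-|n|},\qquad K_0(x,y)=\sum_{n\ne0}k_ne^{in(x-y)}.$$

Let $K=K_0+Q$ with $Q\in\mathcal Q$. Comparing Fourier coefficients, we see that $\int K(\cdot,y)\,d\nu(y)$ is constant exactly when $\nu$ is a fixed point of

$$T\nu=\Big(1-\sum_{n\ne0}k_n^{-1}e^{iny}\int Q_n\,d\nu\Big)\,dy.$$

Since $\sum_{n\ne0}M_n/k_n<\frac12$, the map $T$ is a contraction of $P(\mathbb T)$ in total variation, and all its values have density at least $\frac12$. So exactly one $\nu$ makes the opponent's payoff constant, and it has full support. The same is true for $\mu$.

This pair is optimal. As both measures have full support, every optimal strategy makes the opponent's payoff constant, which proves uniqueness. The last assertion follows because every Borel probability measure on $C^\infty(\mathbb T^2)$ charges some compact set. ∎

## 3. The main theorem (random kernel)

We now let the kernel itself be random. Let $(e_k)$ and $(e'_l)$ be Gaussian systems on compact metric spaces $X$ and $Y$. With independent standard normal coefficients, put

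$$a=\sum_k\xi_ke_k,\qquad b=\sum_l\xi'_le'_l,\qquad \Xi(x,y)=\sum_{k,l}\xi_{kl}e_k(x)e'_l(y).$$

By Chevet's theorem on Gaussian tensor products [10, Section 3.3], the last series converges almost surely in $C(X\times Y)$. We consider the kernel

$$K(x,y)=a(x)+b(y)+\Xi(x,y). \tag{3.1}$$

Let $C$ and $D$ be the covariances of $a$ and $b$. Up to an independent constant, which does not affect the strategies, $K$ is the centred Gaussian kernel with covariance $(1+C)\otimes(1+D)$.

The sections of $\Xi$ are as rough as $a$ and $b$, so Theorem 1 does not apply. Instead we use a calculation of Kac–Rice type.

**THEOREM 4.** *Almost surely, the game (3.1) has unique optimal strategies $\mu$ and $\nu$, and both have finite support. More precisely, let*

$$\kappa=\big(\mathbb E\max_Xa\big)\big(\mathbb E\max_Yb\big),\qquad R=\max\big(\max_X|e|,\max_Y|e'|\big),$$

*and let $\mathcal E_M$ be the event that $a$, $b$ and $\Xi$ all have uniform norm at most $M$. Then*

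$$\mathbb P\big(\{\max(\#\mu,\#\nu)>n\}\cap\mathcal E_M\big)\le B\sum_{\ell\ge n}\frac{\kappa^\ell}{\ell!}, \tag{3.2}$$

*where $B=(1+R^2)^{1/2}e^{8M^2}(1+64M^2R^4)$.*

We need three facts about the intrinsic volumes of a polytope $S$. Let $\omega(F)$ be the external angle at a face $F$, that is, the standard Gaussian measure of $N_F$ within its linear span. Then

$$V_\ell(S)=\sum_{\dim F=\ell}\omega(F)\operatorname{vol}_\ell(F),\qquad V_1(S)=\sqrt{2\pi}\,\mathbb E\max_{p\in S}\langle\zeta,p\rangle,\qquad V_\ell(S)\le\frac{V_1(S)^\ell}{\ell!}, \tag{3.3}$$

where $\zeta$ is standard Gaussian. The first formula is classical [15, Section 4.2], and the second is Sudakov's formula (see [4]). The inequality is due to Chevet [4] and McMullen [13].

The probabilistic part of the proof is the following estimate.

**LEMMA 3.** *Let $G:E'\to E$ be a standard Gaussian linear map between Euclidean spaces. Let $L\subset E$ and $L'\subset E'$ be subspaces of dimension $\ell$, and put $A=\pi_LG|_{L'}$. Let $p\in E$ and $q\in E'$ have norm at most $R$. Suppose that $u\perp L$ and $u'\perp L'$ satisfy $|\langle u,p\rangle|\le2M$ and $|\langle u',q\rangle|\le2M$. Then, with $\alpha=1+|q|^2$ and $\beta=1+|p|^2$,*

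$$\mathbb E\big[(\det A)^2\varphi_1(u-Gq)\,\varphi_1(u'-G^*p)\big]\le B\,\ell!\,\varphi_\alpha(u)\varphi_\beta(u'). \tag{3.4}$$

PROOF. Let $U=\zeta+Gq$ and $U'=\zeta'+G^*p$, where $\zeta,\zeta'$ are standard Gaussian vectors, independent of each other and of $G$. The left side of (3.4) is the density $\rho(u,u')$ of $(U,U')$, multiplied by $\mathbb E[(\det A)^2\mid U=u,U'=u']$. We estimate these two factors.

The covariance of $(U,U')$ is

$$\Sigma=\begin{pmatrix}\alpha I&pq^*\\ qp^*&\beta I\end{pmatrix}.$$

Put $\Delta=\alpha\beta-|p|^2|q|^2=1+|p|^2+|q|^2$, $s=\langle u,p\rangle$ and $s'=\langle u',q\rangle$. Solving $\Sigma(\lambda,\lambda')=(u,u')$ gives

$$\lambda=\frac{u-\theta'p}{\alpha},\qquad\lambda'=\frac{u'-\theta q}{\beta},\qquad \theta=\frac{\beta s-|p|^2s'}{\Delta},\qquad\theta'=\frac{\alpha s'-|q|^2s}{\Delta}.$$

In particular, $|\theta|,|\theta'|\le4M$. Since $\det\Sigma=\alpha^{\dim E}\beta^{\dim E'}\Delta/(\alpha\beta)$, we obtain

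$$\rho(u,u')=\varphi_\alpha(u)\varphi_\beta(u')\Big(\frac{\alpha\beta}{\Delta}\Big)^{1/2}\exp\Big(\frac{\theta's}{2\alpha}+\frac{\theta s'}{2\beta}\Big)\le(1+R^2)^{1/2}e^{8M^2}\varphi_\alpha(u)\varphi_\beta(u'). \tag{3.5}$$

This settles the case $\ell=0$. For $\ell\ge1$, choose orthonormal bases $(\varepsilon_i)$ of $L$ and $(\varepsilon'_j)$ of $L'$ such that $\varepsilon_i\perp p$ and $\varepsilon'_j\perp q$ for $i,j\ge2$.

The conditional mean of $G$ is $\lambda q^*+p\lambda'^*$. Because $u\perp L$ and $u'\perp L'$, the conditional mean of $A$ is

$$-(\theta'/\alpha+\theta/\beta)\,(\pi_Lp)(\pi_{L'}q)^*.$$

Thus every entry except $A_{11}$ has conditional mean zero, and the conditional mean of $A_{11}$ is at most $8MR^2$ in absolute value.

The covariance of $A_{ij}$ with $(U,U')$ is the vector

$$v_{ij}=\big(\langle\varepsilon'_j,q\rangle\varepsilon_i,\ \langle\varepsilon_i,p\rangle\varepsilon'_j\big).$$

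It vanishes when $i,j\ge2$. The nonzero vectors $v_{i1}$ and $v_{1j}$ with $i,j\ge2$ are eigenvectors of $\Sigma$, orthogonal to one another and to $v_{11}$. Hence $\langle v_{ij},\Sigma^{-1}v_{kl}\rangle=0$ for $(i,j)\ne(k,l)$. The entries of $A$ are therefore conditionally independent, with variances at most one.

Now expand $(\det A)^2$ as a sum over pairs of permutations. A term with two different permutations contains some centred entry exactly once, so its expectation is zero. Consequently,

$$\mathbb E[(\det A)^2\mid U=u,U'=u']\le\ell!\,(1+64M^2R^4).$$

Together with (3.5), this proves (3.4). ∎

PROOF OF THEOREM 4. Condition on $b$ and $\Xi$. Lemma 2, applied to $\Phi(\mu)=\max_y\int(\Xi(x,y)+b(y))\,d\mu(x)$, shows that $\mu$ is almost surely unique. The same holds for $\nu$, and for the games restricted to finite subsets.

Restrict the game to finite sets $X_m\subset X$ and $Y_m\subset Y$. Mixed strategies correspond to points $p$ and $q$ of the simplices $S=\operatorname{conv}e(X_m)$ and $T=\operatorname{conv}e'(Y_m)$. Let $E$ and $E'$ be the linear spans of $S$ and $T$. The payoff has the form

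$$\langle\zeta,p\rangle+\langle\zeta',q\rangle+\langle p,Gq\rangle,$$

with $\zeta$, $\zeta'$ and $G$ independent and standard Gaussian.

Let $F$ and $F'$ be faces of $S$ and $T$, with direction spaces $L$ and $L'$. A pair $(p,q)$ in their relative interiors is a saddle point exactly when

$$u=\zeta+Gq\in-N_F,\qquad u'=\zeta'+G^*p\in N_{F'}.$$

On $\mathcal E_M$ we also have $|\langle u,p\rangle|\le2M$ and $|\langle u',q\rangle|\le2M$. Let $\Omega$ be the subset of $F\times F'\times(-N_F)\times N_{F'}$ on which these last two inequalities hold.

For fixed $G$, consider the affine map

$$(p,q,u,u')\mapsto(\zeta,\zeta')=(u-Gq,\ u'-G^*p)$$

from $\operatorname{aff}F\times\operatorname{aff}F'\times L^\perp\times L'^\perp$ to $E\times E'$. These spaces have equal dimension. The linear part is block triangular. Its diagonal blocks are the identity on $L^\perp\times L'^\perp$ and the map $(x,y)\mapsto(-Ay,-A^*x)$ on $L\times L'$, where $A=\pi_LG|_{L'}$.

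If $\dim L\ne\dim L'$, this map is singular and its image is a null set. Hence, almost surely, the two optimal strategies have supports of the same size. If $\dim L=\dim L'=\ell$, the Jacobian is $(\det A)^2$. The probability that $\mathcal E_M$ occurs and the saddle point belongs to the relative interior of $F\times F'$ is then at most

$$\int_\Omega\mathbb E\big[(\det A)^2\varphi_1(u-Gq)\varphi_1(u'-G^*p)\big]\,du\,du'\,dp\,dq.$$

Apply Lemma 3, and observe that

$$\int_{-N_F}\varphi_\alpha(u)\,du=(2\pi\alpha)^{-\ell/2}\omega(F)\le(2\pi)^{-\ell/2}\omega(F),$$

with the analogous bound for $F'$. Summing over all pairs of $\ell$-dimensional faces and using (3.3), we find that the optimal strategies $\mu_m,\nu_m$ of the restricted game satisfy

$$\mathbb P\big(\{\#\mu_m=\ell+1\}\cap\mathcal E_M\big)\le B\,\ell!\,(2\pi)^{-\ell}V_\ell(S)V_\ell(T)\le B\,\frac{\kappa^\ell}{\ell!}.$$

Finally, let $X_m$ and $Y_m$ increase to dense subsets. Since $K$ is continuous, every cluster point of $(\mu_m,\nu_m)$ is a saddle point of the full game. By uniqueness, $(\mu_m,\nu_m)\to(\mu,\nu)$ almost surely. Now (2.2) and Fatou's lemma give (3.2). Letting $n\to\infty$ and then $M\to\infty$ proves finiteness. ∎

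REMARKS. (i) Theorem 4 covers the game whose payoff is the Brownian sheet on $[1,2]^2$. It also covers every continuous centred stationary Gaussian kernel on a product of two tori whose covariance is a product of two covariances with positive Fourier coefficients. In both cases the kernel has the form (3.1), up to a positive factor and an additive constant.

(ii) By the Cameron–Martin theorem, almost sure uniqueness and finiteness persist if we add to (3.1) a fixed kernel from its Cameron–Martin space. In the stationary example, this includes every $C^\infty$ kernel when the Fourier coefficients are bounded below by a negative power of the frequency.

(iii) The terms $a$ and $b$ in (3.1) are used in the proof. We make no assertion about the game $\Xi$ alone.

## 4. Lagrangian duality

We adopt the setting of [12, Section 4]. Let $X$ be a nonempty set, $Y$ a compact Hausdorff space and $Z$ a compact metric space. Let $f(x,y)$ and $g(x,z)$ be continuous in their second variables. Write $P_f(X)$ for the finitely supported probability measures on $X$, and $f(p,y)$, $g(p,z)$ for the integrals with respect to $p$.

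Liu's extended problem is

$$\text{maximize }\min_Yf(p,\cdot)\quad\text{over }p\in P_f(X)\text{ with }g(p,\cdot)\le0. \tag{EPP}$$

Its Lagrangian dual is

$$\text{minimize }\sup_{x\in X}\Big[\int_Yf(x,\cdot)\,d\mu-\int_Zg(x,\cdot)\,d\eta\Big], \tag{LDP}$$

over $\mu\in P(Y)$ and finite nonnegative measures $\eta$ on $Z$. In Liu's notation, $\eta=\gamma\nu$. The generalized Slater condition (GSC) requires that $g(p_0,\cdot)<0$ for some $p_0\in P_f(X)$. When it holds and (EPP) has finite value, (LDP) has a solution and the two values agree [12, Theorem 9].

After a random shift of the constraints, only finitely many of them carry the multiplier.

**THEOREM 5.** *Let $a$ be a Gaussian function on $Z$ whose system $(e_k)$ by itself spans a dense subspace of $C(Z)$. Suppose that $f$ is bounded above and that $g(x,z)=\langle h_x,e(z)\rangle$, where $w=w(\{h_x\})<\infty$. Replace $g$ by $g+a$, and let $\mathcal S$ be the event that (GSC) holds. Almost surely on $\mathcal S$, the problem (LDP) is solvable and all its solutions have the same multiplier $\eta$. Moreover,*

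$$\mathbb E\big[\#\eta\cdot\mathbf 1_{\mathcal S}\big]\le w.$$

PROOF. By (1.2), minimization over $\mu$ leaves

$$\Psi(\eta)=\sup_{p\in P_f(X)}\Big[\min_Yf(p,\cdot)-\int_Z(g(p,\cdot)+a)\,d\eta\Big].$$

Adjoin an isolated point $*$ to $Z$, and extend $g$, $a$ and all the $e_k$ by zero. The extended sequence is a Gaussian system on $Z\cup\{*\}$.

For a positive integer $\Gamma$, the measures on $Z$ of mass at most $\Gamma$ are exactly the measures $\Gamma\nu|_Z$ with $\nu\in P(Z\cup\{*\})$. As a function of $\nu$, $\Psi/\Gamma$ has the form required in Theorem 1. The perturbation is $-a$, and the family is

$$\Gamma^{-1}\min_Yf(p,\cdot)-g(p,\cdot),\qquad p\in P_f(X).$$

Its width is at most $w$, whatever the value of $\Gamma$. So the minimizer $\nu_\Gamma$ is almost surely unique, and $\mathbb E(\#\nu_\Gamma-1)\le w$.

On $\mathcal S$ there are $p_0$ and $\delta>0$ such that $\Psi(\eta)\ge\min_Yf(p_0,\cdot)+\delta\,\eta(Z)$ for all $\eta$. Also $\Psi(0)<\infty$. Thus, for all large $\Gamma$, the unrestricted minimizer exists, is unique, has mass less than $\Gamma$, and equals $\Gamma\nu_\Gamma|_Z$. For these $\Gamma$ the point $*$ is an atom of $\nu_\Gamma$, so $\#\eta=\#\nu_\Gamma-1$. Fatou's lemma finishes the proof. ∎

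The supremum in (EPP) is taken over finitely supported measures, so compactness does not provide a maximizer. A random shift of the objective does.

**THEOREM 6.** *Let $X$ be compact metric, let $f$ and $g$ be jointly continuous, and assume (GSC). Let $b$ be a Gaussian function on $X$ relative to whose system the families $\{f(\cdot,y)\}_{y\in Y}$ and $\{g(\cdot,z)\}_{z\in Z}$ have finite width. Then, almost surely, (EPP) with objective $f(x,y)+b(x)$ has a unique solution. This solution is also the unique optimum among all feasible measures in $P(X)$.*

PROOF. For $p\in P(X)$ put

$$O(p)=\min_Yf(p,\cdot)+\int b\,dp,\qquad Q(p)=\max\big(0,\max_Zg(p,\cdot)\big).$$

Choose $p_0$ and $\delta>0$ with $g(p_0,\cdot)\le-\delta$. If $Q(p)=\varepsilon>0$, the measure $p'=(\delta p+\varepsilon p_0)/(\delta+\varepsilon)$ is feasible. By concavity of $O$,

$$O(p')\ge O(p)-\varepsilon\delta^{-1}(\max O-\min O).$$

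Hence, for $\Gamma>\delta^{-1}(\max O-\min O)$, the feasible maximizers of $O$ in $P(X)$ are exactly the minimizers of $\Gamma Q-O$. Now

$$\Gamma Q(p)-O(p)=\sup_{y\in Y,\ z\in Z,\ 0\le\gamma\le\Gamma}\int_X\big(\gamma g(\cdot,z)-f(\cdot,y)-b\big)\,dp.$$

The functions $\gamma g(\cdot,z)-f(\cdot,y)$ are uniformly bounded and form a family of finite width. By Theorem 1, almost surely the minimizer is unique and finitely supported for every positive integer $\Gamma$. Taking $\Gamma$ large proves the theorem. ∎

For $C^\infty$ data on compact subsets of tori, the construction in the proof of Theorem 3 supplies Gaussian systems satisfying the width hypotheses of Theorems 5 and 6.
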